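# Multitasking Bandits: How Many Spare Actions Buy Bounded Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multitasking bandit* problem an agent takes $B$ of $n$ actions at each of $T$ rounds, sees their rewards, and keeps the largest. Its worst-case regret against the best fixed set of $N$ actions grows like $\sqrt T$ when $B=N$, and is bounded in $T$ when $B=2N$. Where does the change happen? With full feedback, one spare action is enough. We show that with partial feedback the least budget giving bounded regret for every $n$ is $N+(1+o(1))\sqrt{N\ln N}$ as $N\to\infty$.

For rewards given by monotone submodular set functions the threshold is exactly $\lceil 3N/2\rceil$. In that setting, for $N\le B<3N/2$, the minimax regret is $\Theta(\sqrt{n^{3N-2B}\,T})$ when $N$ is fixed, $n$ is large, and $T$ is large in terms of $n$.

Our lower bounds use i.i.d. rounds and allow unlimited computation. The matching upper bounds hold against oblivious adversaries and use an algorithm that keeps a weight for every $N$-set.

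# Chapter 1: Introduction

Someone who maintains a portfolio of $N$ solvers may be offered a few more processors. An extra solver sometimes rescues a task on which the portfolio fails, and it also tells us something about other portfolios. If the rescues pay for the learning, the total shortfall against the best portfolio stops growing with time.

Falck [Fal22] models this trade-off through the *$N$-regret* of an algorithm with budget $B$. His Proposition 3.10 gives full-feedback regret of order $T^{N/(N+B)}$, assuming for convenience that $N$ divides $B$. The exponent suggests that any budget above $N$ should beat $\sqrt T$. His lower bounds do not grow with $T$, and he asks for stronger ones (Table 9.1).

Under partial feedback there is an obstacle. With fewer than $2N$ slots we cannot run two disjoint portfolios on the same task. We can run one of them and a fragment of the other, and the fragment may be too small to tell us which is better. In this work we determine how large it has to be.

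## 1.1 Contributions and structure

Write $k=B-N$ for the number of spare actions.

- We give an algorithm with bounded regret whenever $k$ spare actions can predict the benefit of adding a whole $N$-set to within the benefit they earn themselves (Chapter 3).
- For large $N$, we prove that multitasking bandits have regret $\Omega(\sqrt T)$ if $k\le\sqrt{N(\ln N-6\ln\ln N)}$ and $n\ge2N$, and bounded regret if $k\ge\sqrt{N\ln N}$. We also show that one spare action fails for every $N\ge3$ once $n\ge 3N$ (Chapter 4).
- For monotone submodular set functions we prove that the threshold is $\lceil3N/2\rceil$. Below it, each spare action divides the minimax regret by a factor of order $n$, for fixed $N$ and sufficiently large $n$ and $T$ (Chapter 5).

Chapter 2 sets up the problem and Chapter 6 discusses what remains open.

## 1.2 Related work

The closest work is by Guan [Gua26]. For $N=1$ and $2\le B<n$, it determines the adversarial partial-feedback regret to be $\Theta(\frac{n-B}{n}\min\{T,n/B\})$. This follows work on the single-action benchmark by Falck and Orton [FO22] and by Bhaskara et al. [Bha+23], who obtained bounded full-feedback regret with $B=2$. Running Guan's two-probe algorithm on $N$-sets gives bounded $N$-regret at $B=2N$. To our knowledge, no smaller budget was known to suffice under partial feedback, and no $\Omega(\sqrt T)$ bound was known for any $B>N$ when every chosen action's reward is visible.

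Streeter and Golovin [SG08] introduced the online submodular problem. Their greedy algorithm is efficient, but its guarantee on the $N$-regret needs a budget of order $N\log T$ [Fal22, Chapter 6].

When $B=N$, lower bounds driven by the number of $N$-sets are known for best-set identification [SJR16] and for regret under other nonlinear rewards [HWC21; CP26]. Our $k=0$ case is of this familiar kind. For $k>0$ an adversary must also limit what the spare actions earn and reveal.

## 1.3 Attribution

Paying for an update with the gain from extra actions is an idea from [Bha+23; Gua26]. Our algorithm also uses square-root regularization [AB09] and the device of not playing actions of tiny weight [All+06]. Estimating a union from small subfamilies is the *approximate inclusion–exclusion* problem [LN90; KLS96]. The polynomial estimates we need are of a classical type [CR92; Sze75], and we claim no novelty for them.

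## 1.4 Notation

| Symbol | Meaning |
|---|---|
| $\mathscr A$, $n$ | Action set and its size; we assume $n>N$ |
| $N$, $B$, $k$ | Benchmark size, budget, and $B-N\ge0$ |
| $\mathscr S$, $M$ | The family of $N$-subsets of $\mathscr A$, and $M=\binom nN$ |
| $Q_t$ | Set of actions taken at round $t$ |
| $[N]$ | $\{1,\dots,N\}$ |
| $(z)_s$ | $z(z-1)\cdots(z-s+1)$ |

# Chapter 2: Background: Budgets and Feedback

We begin with a definition that covers both reward structures.

**Definition 2.1 (Jobs).** A *job* is a monotone submodular function $f:2^{\mathscr A}\to[0,1]$ with $f(\emptyset)=0$. A *max job* has the form $f(X)=\max_{a\in X}r(a)$, with $r(a)\in[0,1]$.

These are the jobs of [SG08] with unit durations and no dependence on order. Max jobs give the multitasking bandit problem.

**Definition 2.2 (Regret).** An adversary fixes jobs $f_1,\dots,f_T$. At round $t$ the algorithm chooses $Q_t$ with $|Q_t|\le B$, earns $f_t(Q_t)$, and sees $f_t(X)$ for all $X\subseteq Q_t$. Its $N$-regret is
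$$\mathscr R_N=\max_{S\in\mathscr S}\sum_{t=1}^Tf_t(S)-\sum_{t=1}^Tf_t(Q_t).$$
Write $V_T^{\rm sub}(n,N,B)$ for the minimax expected regret, and $V_T^{\max}(n,N,B)$ for the same quantity over max jobs. The *critical budgets* $B^{\rm sub}(N)$ and $B^{\max}(N)$ are the least $B\ge N$ for which the corresponding $\sup_TV_T$ is finite for every $n$.

For max jobs this feedback amounts to seeing the rewards of the actions taken. Our partial-feedback upper bounds only need the values on prefixes of an ordering of $Q_t$. So our results also hold for the weaker *partially transparent* feedback of [SG08].

Clearly $V_T^{\max}\le V_T^{\rm sub}$, and both are nonincreasing in $B$. Treating $N$-sets as bandit arms gives $V_T^{\rm sub}=O(\sqrt{MT})$ [AB09].

Given a job $f$ and sets $S,P$, let $a_1,a_2,\dots$ be a uniformly random ordering of $P$, and put
$$\Delta_s=f(S\cup\{a_1,\dots,a_s\})-f(S),\qquad g_s=\mathbb E[\Delta_s].\tag{2.1}$$
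The sets $S$ and $P$ may overlap.

**Lemma 2.3.** *For $1\le k\le|P|$,*
$$g_k\le f(S\cup P)-f(S)\le\frac{|P|}k\,g_k.$$

*Proof.* The sequence $g_s$ is nondecreasing, starts at $g_0=0$, and ends at $f(S\cup P)-f(S)$. By submodularity, the marginal gain of $a_{s+1}$ can only grow if $a_1$ is omitted from the list. Exchangeability then gives $g_{s+1}-g_s\le g_s-g_{s-1}$, so the sequence is concave. □

For comparison, here is what happens with full feedback. The argument adapts the best-of-two idea of [Bha+23].

**Proposition 2.4.** *If all of $f_t$ is revealed after each round, budget $N+1$ suffices for $\mathbb E[\mathscr R_N]\le N\ln M$.*

*Proof.* Give $S\in\mathscr S$ probability proportional to $\exp(\sum_{s<t}f_s(S)/N)$. Draw $I,J$ independently, and take $I$ together with a random element of $J$. By Lemma 2.3 the extra action earns in expectation at least
$$\tfrac1N\mathbb E(f_t(J)-f_t(I))^+=\tfrac1{2N}\mathbb E|f_t(J)-f_t(I)|\ge\tfrac1N\operatorname{Var}f_t(I).$$
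Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$N\ln\mathbb E e^{f_t(I)/N}\le\mathbb Ef_t(I)+\tfrac1N\operatorname{Var}f_t(I)\le\mathbb Ef_t(Q_t).$$
Summed over $t$, the left side telescopes to at least $\max_S\sum_tf_t(S)-N\ln M$. □

# Chapter 3: Spare Actions: Comparing Sets Without Running Both

Two sets can be compared through the identity
$$f(J)-f(I)=\big[f(I\cup J)-f(I)\big]-\big[f(I\cup J)-f(J)\big].$$
We cannot afford to take $I\cup J$, but we can try to extrapolate each bracket from $k$ sampled actions. Some error is acceptable, because those actions also earn reward.

**Definition 3.1 (Rules).** Let $1\le k\le D$. A vector $\lambda\in\mathbb R^k$ is a *$(k,D)$-rule* for a class of jobs if
$$\sum_{s=1}^k\lambda_sg_s\ \le\ f(S\cup P)-f(S)\ \le\ \sum_{s=1}^k\lambda_sg_s+g_k\tag{3.1}$$
for every $f$ in the class, every $S$, and every $P$ of size $D$.

## 3.1 A new algorithm

Fix a rule with $D\le N$, and order $\mathscr A$. The *core* of an $N$-set consists of its first $N-D$ actions, and its *tail* consists of the other $D$. Sets with the same core form a *group*. Write $G(i)$ for the group of $i\in\mathscr S$. There are $K\le\binom n{N-D}$ groups, and just one when $D=N$.

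Our algorithm, 'Compare and Scout' (**CAS**), uses the rule within groups and ordinary bandit estimates between them. Whenever it would compare a set with itself, it uses the spare actions to scout a random set instead.

> **Algorithm 1: CAS**
>
> ***Input:*** a $(k,D)$-rule $\lambda$ with $D\le N$; horizon $T$.
>
> ***Output:*** sets $Q_1,\dots,Q_T$ of size at most $N+k$.
>
> Set $\gamma=1/(2NM^3)$, $H=(1+\|\lambda\|_1)/\gamma^2$, $\theta=\gamma^2/(2NMH^2)$ and $\eta=\sqrt{2/T}$. For distributions $\mu$ on $\mathscr S$ define
> $$\Phi(\mu)=\frac1\theta\sum_l\mu_l\ln\mu_l-\frac2\eta\sum_G\sqrt{\mu(G)}.$$
> For each $t\in[T]$:
>
> 1. Let $\mu$ maximize $\langle\mu,\sum_{s<t}v_s\rangle-\Phi(\mu)$.
> 2. Give each $l\in\mathscr S$ a representative $\pi(l)$, breaking ties by a fixed order:
>    - if $\mu(G(l))<\gamma$, use the $\mu$-heaviest member of $\mathscr S$;
>    - otherwise, if $\mu_l<\gamma^2$, use the $\mu$-heaviest member of $G(l)$;
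>    - otherwise use $l$.
>
>    Put $q_i=\mu(\pi^{-1}(i))$ and, when $q_i>0$, put $\sigma_i=q_i^2/q(G(i))$.
> 3. Draw $I\sim q$, then $J\sim q(\cdot\mid G(I))$. Independently draw $U$ uniformly from $\mathscr S$. Let $P$ be the tail of $J$ if $J\ne I$, and let $P=U$ otherwise.
> 4. Take $I$, followed by the first $k$ actions of a random ordering of $P$ (skipping any already in $I$). Observe $f_t(I)$ and the gains $\Delta_1,\dots,\Delta_k$ of (2.1) with $S=I$. Put $Y=\sum_s\lambda_s\Delta_s$.
> 5. Set $v_t(l)=\hat d_{\pi(l)}+\hat b_l-\hat\ell_l$, where
> $$\hat d_i=\frac{\mathbb 1[I\ne J]}{q_i}\Big(\mathbb 1[J=i]\,(Y+\Delta_k)-\mathbb 1[I=i]\,Y\Big),$$
> $$\hat b_l=\mathbb 1[\pi(l)\ne l,\ I=J=\pi(l),\ U=l]\,\frac{NM\Delta_k}{\sigma_{\pi(l)}},$$
> $$\hat\ell_l=\mathbb 1[\pi(l)\in G(I)]\,\frac{1-f_t(I)}{q(G(I))}.$$

When $D=N$ the second term of $\Phi$ is constant, so the horizon need not be known.

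**Proposition 3.2.** *On any class of jobs for which $\lambda$ is a $(k,D)$-rule with $D\le N$, algorithm **CAS** satisfies*
$$\mathbb E[\mathscr R_N]\le(1+\|\lambda\|_1)^2(2NM)^{20}+\mathbb 1[D<N]\sqrt{8KT}.$$

*Proof outline.* By (3.1) the estimates are optimistic in expectation. The total optimism in a comparison is exactly the gain $\Delta_k$ earned on that round. Half of the gain from scouting pays for the bonuses $\hat b$, and the other half pays for the variance of $\hat d$ and $\hat b$. Only the bandit problem between groups remains. See Appendix A for the full proof. □

# Chapter 4: Lower Regret Bounds

We now show that when the spare actions cannot extrapolate, the regret returns to $\sqrt T$. All jobs in this chapter are max jobs.

## 4.1 Hiding the better set

Imagine several blocks of three actions. On almost every round, either all blocks succeed or all fail. On the rare remaining rounds only one block succeeds. In the good block the three actions score these rare successes separately, while in a decoy block they score them together.

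A single spare action cannot distinguish the two kinds of block. Taking a whole block does reveal how its actions overlap, but then the rare successes are lost among the ordinary ones. The next definition extends this example to $k$ spare actions.

**Definition 4.1.** A function $\psi:[N]\to\mathbb R$ is *$k$-exact* if $\sum_{z=1}^N\psi(z)p(z)=p(0)$ for every polynomial $p$ of degree at most $k$. Its *weight* is $w=\frac1{2N}\sum_zz|\psi(z)|$.

**Proposition 4.2.** *Let $1\le k<N$, $m\ge2$ and $n\ge mN$. If some $k$-exact $\psi$ has $kw<1-1/m$, then*
$$V_T^{\max}(n,N,N+k)\ge c\sqrt T\quad\text{for all }T\ge1,$$
*where $c>0$ depends only on $N,k,m$ and $\psi$.*

*Proof.* Take disjoint blocks $S_1,\dots,S_m$ of size $N$. Other actions always get reward zero, so we may assume that the blocks partition $\mathscr A$. Rewards will be binary, and we describe a round by its set $x$ of successful actions.

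**The environments.** Let $\psi^+$ and $\psi^-$ be the positive and negative parts of $\psi$. Let $\nu_i^\pm$ be the measure giving mass $\psi^\pm(|x|)/\binom N{|x|}$ to each nonempty $x\subseteq S_i$.

Since $\sum\psi(z)=1$, these measures have total masses $v+1$ and $v$ for some $v\ge0$. Since $\sum z\psi(z)=0$, the sets containing a given action of $S_i$ have mass $w$ under each. Moreover,
$$\nu_i^+(x\cap A=y)=\nu_i^-(x\cap A=y)\quad\text{if }\emptyset\ne y\subseteq A\subseteq S_i,\ |A|\le k.\tag{4.1}$$
Indeed, a uniform $z$-subset of $S_i$ meets $A$ in $y$ with probability $(z)_{|y|}(N-z)_{|A|-|y|}/(N)_{|A|}$. This is a polynomial in $z$ of degree at most $k$ that vanishes at zero.

Let $\mathscr U$ be uniform on the sets that meet every block. Put
$$\Lambda=mv+1,\qquad\alpha=2^{-mN-1},\qquad\delta=1-\tfrac1m-kw,\qquad\varepsilon=\frac{\alpha\delta}{3\Lambda\sqrt T}.$$
In environment $j\in[m]$, draw the rounds independently from
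$$\mathbb P_j=\tfrac12\mathscr U+\varepsilon\Big(\nu_j^++\sum_{i\ne j}\nu_i^-\Big)+\big(\tfrac12-\varepsilon\Lambda\big)\mathbf 1_{\emptyset},$$
where $\mathbf 1_\emptyset$ is the point mass at the empty set. The empty set and each set meeting every block have probability at least $\alpha$.

**Information.** Fix $Q$ with $|Q|\le N+k<2N$. It contains at most one block, and the feedback is $y=x\cap Q$. Call $y$ *exposed* if it is nonempty and misses a block $S_i\subseteq Q$.

An exposed $y$ cannot come from $\mathscr U$, from $\mathbf 1_\emptyset$, or from $\nu_i^\pm$. Every other block has at most $k$ actions in $Q$. So by (4.1), $y$ has the same probability in all environments.

If $y$ is not exposed, then either $y=\emptyset$ or $y\cup(\mathscr A\setminus Q)$ meets every block. In both cases $y$ has probability at least $\alpha$ in every environment.

Any two environments differ by at most $2\varepsilon\Lambda$ in $\ell_1$ norm. The $\chi^2$-divergence between their feedback laws, and hence the KL divergence, is therefore at most $(2\varepsilon\Lambda)^2/\alpha$. By the chain rule and Pinsker's inequality, the laws of any algorithm's entire history in two environments are at total variation distance at most
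$$\varepsilon\Lambda\sqrt{2T/\alpha}\le\delta/2.$$
Let $T_j$ count the rounds with $Q_t\supseteq S_j$. Comparing each environment with the first, and using $\sum_jT_j\le T$, gives
$$\frac1m\sum_j\mathbb E_j[T_j]\le T\Big(\frac1m+\frac\delta2\Big).\tag{4.2}$$

**Reward.** In environment $j$, the block $S_j$ has mean reward $\frac12+\varepsilon(v+1)$. A set $Q\supseteq S_i$ has mean reward at most $\frac12+\varepsilon(v+\mathbb 1[i=j]+kw)$. If $Q$ contains no block, then it fails on $x=\mathscr A\setminus Q$, which meets every block. Its mean reward is then at most $\frac12-\alpha+\varepsilon\Lambda\le\frac12$.

In every case the expected shortfall against $S_j$ is at least $\varepsilon(1-kw-\mathbb 1[Q\supseteq S_j])$. By (4.2), the regret averaged over environments is at least $\varepsilon T\delta/2$. Some fixed reward sequence therefore forces this much expected regret, and it is a positive multiple of $\sqrt T$. □

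**Corollary 4.3.** *For $N\ge3$ and $n\ge3N$, we have $V_T^{\max}(n,N,N+1)=\Omega(\sqrt T)$, with a constant depending on $N$.*

*Proof.* Set $\psi(1)=N/(N-1)$, $\psi(N)=-1/(N-1)$, and $\psi=0$ elsewhere. This is $1$-exact with $w=1/(N-1)<2/3$. Take $m=3$. □

So nine actions, a budget of four and a benchmark of three already separate partial feedback from the bounded regret of Proposition 2.4.

## 4.2 Choosing the polynomials

It remains to find rules for large $k$ and exact functions of low weight for small $k$. Both come from one family.

**Lemma 4.4.** *For $0\le s<N$ there is an $s$-exact polynomial $\psi_s$ of degree at most $s$ with*
$$\psi_s(0)=\sum_{z=1}^N\psi_s(z)^2=\kappa_s:=\prod_{i=0}^s\frac{N+1+i}{N-i}-1.$$
*As $N\to\infty$, $\ln(1+\kappa_s)=s^2/N+o(1)$ uniformly for $s\le2\sqrt{N\ln N}$.*

*Proof outline.* Evaluate the reproducing kernel of the discrete Chebyshev polynomials at zero. The calculation is in Appendix A. □

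**Theorem 4.5.** *For every sufficiently large $N$ there are $c_N,C_N>0$ such that the following hold for all $T\ge1$.*

1. *If $0\le k\le\sqrt{N(\ln N-6\ln\ln N)}$ and $n\ge2N$, then $V_T^{\max}(n,N,N+k)\ge c_N\sqrt T$.*
2. *If $k\ge\sqrt{N\ln N}$, then $V_T^{\max}(n,N,N+k)\le C_NM^{20}$ for every $n$.*

*In particular,*
$$B^{\max}(N)=N+\Big(1+O\big(\tfrac{\ln\ln N}{\ln N}\big)\Big)\sqrt{N\ln N}.$$

*Proof.* **(1)** It suffices to treat the largest permitted $k$. We damp $\psi_s$ at large $z$ to reduce its weight. Let $b=\lceil\sqrt{N/\ln N}\rceil$, let $\mathrm{Ch}_b$ be the Chebyshev polynomial of degree $b$, and put
$$F(z)=\frac{N\,\big(1-\mathrm{Ch}_b(1-2z/N)\big)}{2b^2z}.$$
Recall that $\mathrm{Ch}_b(1)=1$, $\mathrm{Ch}_b'(1)=b^2$, and $|\mathrm{Ch}_b|\le1$ on $[-1,1]$. So $F$ is a polynomial of degree $b-1$ with $F(0)=1$ and $0\le F(z)\le(\ln N)/z$ on $[N]$.

Set $s=k+2b$ and $\psi=\psi_sF^2$. If $\deg p\le k$ then $\deg(pF^2)\le s$, so $\psi$ is $k$-exact. Since $s^2/N\le\ln N-6\ln\ln N+O(1)$, Lemma 4.4 gives $\kappa_s=O(N/\ln^6N)$. By Cauchy–Schwarz,
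$$\sum_zz|\psi(z)|\le\sqrt{\kappa_s}\,\ln^2N\Big(\sum_zz^{-2}\Big)^{1/2}=O\big(\sqrt N/\ln N\big).$$
Hence $kw=O(1/\sqrt{\ln N})$, which is below $1/2$ for large $N$. Apply Proposition 4.2 with $m=2$.

**(2)** It suffices to treat $k=\lceil\sqrt{N\ln N}\rceil$, for which $\kappa_k=(1+o(1))N$. The polynomial $\rho=\psi_k/\kappa_k$ has $\rho(0)=1$ and, for large $N$,
$$|\rho(z)|\le\kappa_k^{-1/2}\le\frac k{2N}\qquad(z\in[N]).$$

Let $h_s(z)=1-(N-z)_s/(N)_s$. This is the probability that $s$ distinct random elements of an $N$-set include one of $z$ marked elements. The polynomials $h_1,\dots,h_k$ form a basis for those of degree at most $k$ that vanish at zero. We may therefore write
$$p:=1-\rho-\tfrac12h_k=\sum_{s=1}^k\lambda_sh_s.$$
Since $h_k\ge k/N\ge2|\rho|$ on $[N]$,
$$p(z)\le\mathbb 1[z\ge1]\le p(z)+h_k(z)\qquad(z=0,\dots,N).\tag{4.3}$$

For a max job and an $N$-set $P$, let $z(\tau)=|\{a\in P:r(a)>\tau\}|$. Then
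$$g_s=\int_{f(S)}^1h_s(z(\tau))\,d\tau,\qquad f(S\cup P)-f(S)=\int_{f(S)}^1\mathbb 1[z(\tau)\ge1]\,d\tau.$$
Integrating (4.3) shows that $\lambda$ is a $(k,N)$-rule. It depends only on $N$, so Proposition 3.2 finishes the proof. □

# Chapter 5: General Submodular Jobs

A submodular gain can follow a straight line for $k$ steps and then either continue or stop. This makes extrapolation harder and moves the threshold much higher.

## 5.1 Building jobs from profiles

Suppose $2k<N$, and put $d=2k+1$. Fix *candidates* $S_1,\dots,S_K\in\mathscr S$ with $|S_i\setminus S_j|\ge d$ for $i\ne j$. A set of size less than $N+d$ contains at most one candidate.

A *profile* is a nonincreasing convex function $\phi:\{0,1,\dots\}\to[0,d]$. It describes how the cost of a candidate falls as actions are added.

**Lemma 5.1.** *Let $\phi_1,\dots,\phi_K$ be profiles that all equal the same constant $\beta$ at arguments $d$ and above. Define*
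$$c(X)=\begin{cases}\beta&\text{if }|X|\ge N+d,\\ \phi_i(|X|-N)&\text{if }X\supseteq S_i\text{ and }|X|<N+d,\\ d\,2^{N+d-|X|}&\text{otherwise.}\end{cases}$$
*Then $f=1-c/Z$ is a job, where $Z=c(\emptyset)=d\,2^{N+d}$.*

*Proof.* For distinct $a,a'\notin X$ we need $c(X+a)\le c(X)$ and
$$c(X+a)+c(X+a')\le c(X)+c(X+a+a').$$
If $|X|\ge N+d$, all four values agree. If $X\supseteq S_i$, all four are given by $\phi_i$, which is nonincreasing and convex. Otherwise $c(X+a)$ and $c(X+a')$ are each at most $c(X)/2$, and $c\ge0$. □

## 5.2 A tight regret bound

**Proposition 5.2.** *Let $0\le k<N/2$. If there are $K\ge4(k+1)$ candidates as above and $T\ge K$, then*
$$V_T^{\rm sub}(n,N,N+k)\ge\frac{\sqrt{KT}}{12(k+1)Z}.$$

*Proof.* Use the two constant profiles $\mathsf L=0$ and $\mathsf H=k+1$, and the two ramps
$$\mathsf R_0(s)=\max\{d-s,0\},\qquad\mathsf R_1(s)=\max\{d-s,k+1\}.$$
The ramps agree for $s\le k$, which is all that the algorithm can see.

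Let $\varepsilon=\sqrt{K/T}/(6(k+1))\le1/6$. Environment $j\in[K]$ draws each job independently from the table below. Every row satisfies Lemma 5.1.

| Probability | Profile of $S_j$ | Profile of every other candidate |
|---|---|---|
| $1/2-\varepsilon$ | $\mathsf L$ | $\mathsf L$ |
| $1/2-\varepsilon$ | $\mathsf H$ | $\mathsf H$ |
| $\varepsilon$ | $\mathsf L$ | $\mathsf R_0$ |
| $\varepsilon$ | $\mathsf R_1$ | $\mathsf H$ |

**Information.** If $Q$ contains no candidate, its feedback is the same for all these jobs. If $Q\supseteq S_i$, its feedback depends only on whether $S_i$ has profile $\mathsf L$, profile $\mathsf H$, or a ramp. These three cases have probabilities
$$(\tfrac12-\varepsilon,\ \tfrac12,\ \varepsilon)\ \text{ if }i\ne j,\qquad(\tfrac12,\ \tfrac12-\varepsilon,\ \varepsilon)\ \text{ if }i=j.$$
The KL divergence between the two laws is $-\varepsilon\ln(1-2\varepsilon)\le4\varepsilon^2$.

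Let $\mathbb E_0$ refer to a run in which every candidate's feedback follows the first law, and let $T_j$ count the rounds with $Q_t\supseteq S_j$. The chain rule and Pinsker's inequality give
$$\mathbb E_jT_j\le\mathbb E_0T_j+T\varepsilon\sqrt{2\,\mathbb E_0T_j}.$$
Since $\sum_jT_j\le T$, averaging and using concavity yields
$$\frac1K\sum_j\mathbb E_jT_j\le\frac TK+T\varepsilon\sqrt{\frac{2T}K}\le\frac T{2(k+1)}.\tag{5.1}$$

**Reward.** In environment $j$ the mean costs are as follows:

- $S_j$ costs $\frac{k+1}2+\varepsilon k$;
- a feasible $Q\supseteq S_j$ costs at least $\frac{k+1}2$;
- a feasible $Q$ containing another candidate costs at least $\frac{k+1}2+\varepsilon(k+1)$;
- every other feasible $Q$ costs at least $2d$, which is larger still.

The expected shortfall against $S_j$ is therefore at least $\frac\varepsilon Z\big(1-(k+1)\mathbb 1[Q\supseteq S_j]\big)$. By (5.1), the regret averaged over environments is at least $\varepsilon T/(2Z)$. □

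**Theorem 5.3.** *For every $N\ge1$ we have $B^{\rm sub}(N)=\lceil3N/2\rceil$. More precisely:*

1. *If $B\ge3N/2$, then $V_T^{\rm sub}(n,N,B)\le4(2NM)^{20}$ for all $n$ and $T$.*
2. *If $N\le B<3N/2$, then for $n\ge n_0(N)$ and $T\ge T_0(n,N)$,*
$$c_N\sqrt{n^{3N-2B}\,T}\ \le\ V_T^{\rm sub}(n,N,B)\ \le\ C\sqrt{n^{3N-2B}\,T},$$
*where $c_N>0$ depends only on $N$ and $C$ is absolute.*

*Proof.* By Lemma 2.3, $\lambda=(0,\dots,0,1)$ is a $(k,D)$-rule for all jobs whenever $k\le D\le2k$. Part 1 follows from Proposition 3.2 with $k=\lceil N/2\rceil$ and $D=N$.

For part 2, put $u=N-2k=3N-2B\ge1$. If $k\ge1$, apply Proposition 3.2 with $D=2k$. There are at most $n^u$ groups, and the additive term is absorbed for large $T$. If $k=0$, use the bound $O(\sqrt{MT})$.

For the lower bound, choose $N$-sets greedily so that no two share $u$ actions. Then $|S_i\setminus S_j|\ge d$, as required. Each choice rules out at most $\binom Nu\binom{n-u}{N-u}$ sets, so we obtain
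$$K\ge\frac{\binom nN}{\binom Nu\binom{n-u}{N-u}}=\frac{\binom nu}{\binom Nu^2}$$
candidates. This is of order $n^u$ for fixed $N$, and Proposition 5.2 applies. □

Together with Corollary 4.3, part 1 shows that one spare action gives bounded regret in the multitasking bandit problem, for every $n$, exactly when $N\le2$.

# Chapter 6: Discussion and Future Work

## 6.1 Conclusions

The results so far can be summarized as follows.

| Feedback | Jobs | Spare actions for bounded regret |
|---|---|---|
| Full | Max or submodular | One suffices |
| Partial | Max | Threshold $(1+o(1))\sqrt{N\ln N}$ |
| Partial | Submodular | Threshold exactly $\lceil N/2\rceil$ |

In particular, no bound of order $T^{N/(N+B)}$ can hold for all $B>N$ under partial feedback. For submodular jobs with fixed $N$ and large $n$, the exponent of $T$ drops directly from $1/2$ to $0$. It is the exponent of $n$ that falls gradually with the budget.

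## 6.2 Future work

- For max jobs, Theorem 4.5 leaves a window of $o(\sqrt N)$ budgets undecided. We have also not determined the dependence on $n$ below the threshold.
- Our constants are far from optimized. The upper bounds contain $M^{20}$, and the lower-bound constants are exponentially small in $N$.
- Our upper bounds assume that order does not matter. The critical budget for the order-dependent jobs of [SG08] may be larger.

# Appendix A: Full Proofs

## Proof of Proposition 3.2

In Steps 1–3, fix a round, condition on the past, and write $f=f_t$ and $v=v_t$. Put
$$W(j,i)=f(i\cup j)-f(i),\qquad\hat u_l=\hat d_{\pi(l)}+\hat b_l,\qquad\Sigma=\mathbb E\big[\mathbb 1[I=J]\,\Delta_k\big].$$
Thus $v=\hat u-\hat\ell$, and $\Sigma$ is the expected gain from scouting. For $i,j$ in the same group $G$ with $q(G)>0$, we have $\mathbb P(I=i,J=j)=q_iq_j/q(G)$. In particular $\mathbb P(I=J=i)=\sigma_i$.

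**Step 1: representatives.** Call a group *heavy* if $\mu(G)\ge\gamma$. The overall heaviest set $o$ has weight at least $1/M$, so its group is heavy. The heaviest set $o_G$ of a heavy group has weight at least $\gamma/M\ge\gamma^2$. Hence every representative is fixed by $\pi$, and
$$q_i\ge\gamma^2\quad\text{whenever }q_i>0.\tag{A.1}$$

Within a heavy group only $o_G$ receives extra mass. So $q_{o_G}\ge q(G)/M$, and $\sigma_{o_G}\ge q(G)/M^2\ge\gamma/M^2$. Also $\sigma_o\ge q_o^2\ge1/M^2$. Applying these bounds to the first two cases in the definition of $\pi$ gives
$$\mu_l\le\gamma M^2\sigma_{\pi(l)}\quad\text{and}\quad\sigma_{\pi(l)}\ge\gamma/M^2\qquad\text{whenever }\pi(l)\ne l.\tag{A.2}$$

Finally, $\pi$ maps each group $G$ into a single group $G'$, so $q(G')\ge\mu(G)$. Thus $\hat\ell$ has a common value $\hat\ell_G\ge0$ on $G$, and
$$\mathbb E[\hat\ell_G^2]\le1/q(G')\le1/\mu(G).\tag{A.3}$$

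**Step 2: optimism.** For $q(G)>0$, let $\bar f_G=\sum_{j\in G}q_jf(j)/q(G)$. If $i$ and $j$ share a core, adding the tail of $j$ to $i$ gives $i\cup j$. So for $i\in G$ with $q_i>0$, the rule (3.1) gives
$$\mathbb E[\hat d_i]\ge\sum_{j\in G\setminus\{i\}}\frac{q_j}{q(G)}\big(W(i,j)-W(j,i)\big)=f(i)-\bar f_G.$$

If $\pi(l)\ne l$, Lemma 2.3 gives $\mathbb E[\hat b_l]\ge W(l,\pi(l))$. Hence $\mathbb E[\hat b_l]\ge f(l)-f(\pi(l))$ for every $l$. Also $\mathbb E[\hat\ell_l]=1-\bar f_{G(\pi(l))}$. Combining the three estimates,
$$\mathbb E[v(l)]\ge f(l)-1.$$

On the other hand, for every outcome of the round,
$$\sum_l\mu_l\hat d_{\pi(l)}=\sum_{i:\,q_i>0}q_i\hat d_i=\mathbb 1[I\ne J]\,\Delta_k,\qquad\langle\mu,\hat\ell\rangle=1-f(I).$$
Only $\hat b_U$ can be nonzero, so (A.2) gives
$$\langle\mu,\hat b\rangle\le\gamma NM^3\,\mathbb 1[I=J]\,\Delta_k=\tfrac12\mathbb 1[I=J]\,\Delta_k.$$
The algorithm earns $f(Q)=f(I)+\Delta_k$. Writing $e_l$ for the point mass at $l$, we conclude that
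$$f(l)-\mathbb Ef(Q)\le\mathbb E\langle e_l-\mu,v\rangle-\Sigma/2.\tag{A.4}$$

**Step 3: scouting pays for the variance.** Since $0\le\Delta_s\le\Delta_k\le1$, we have $|Y|\le\|\lambda\|_1\Delta_k$. By (A.1), $|\hat d_i|\le H\Delta_k$. By (A.2), $0\le\hat b_l\le\Delta_k/(2\gamma^2)\le H\Delta_k$. The vectors $\hat d$ and $\hat b$ are never both nonzero, so
$$|\hat u_l|\le H\Delta_k\qquad\text{and}\qquad\theta|\hat u_l|\le1.$$

Next, $\sigma_i\ge\gamma^2q_i$ by (A.1). Given $I=J=i$, the set $U$ maximizes $W(\cdot,i)$ with probability at least $1/M$. Lemma 2.3 therefore gives
$$\Sigma\ge\frac{\gamma^2}{NM}\sum_iq_i\max_lW(l,i)\ge\frac{\gamma^2}{NM}\,\mathbb E[\Delta_k].$$
The last step holds because the spare actions always lie inside one $N$-set. By the choice of $\theta$,
$$\theta\,\mathbb E\sum_l\mu_l\hat u_l^2\le\theta H^2\,\mathbb E[\Delta_k]\le\Sigma/2.\tag{A.5}$$

**Step 4: summing over rounds.** Let $\mu^t$ be the distribution computed at round $t$. The entropy term keeps all its coordinates positive. Write $\mathscr D$ for the Bregman divergence of the convex function $\Phi$. The follow-the-regularized-leader inequality [LS20, Theorem 28.5] states that, for arbitrary vectors $v_t$,
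$$\sum_t\langle e_l-\mu^t,v_t\rangle\le\Phi(e_l)-\min\Phi+\sum_t\Big(\langle\mu^{t+1}-\mu^t,v_t\rangle-\mathscr D(\mu^{t+1},\mu^t)\Big).\tag{A.6}$$
Here $\Phi(e_l)-\min\Phi\le(\ln M)/\theta+2(\sqrt K-1)/\eta$.

Split each summand into two parts, writing $\mu=\mu^t$ and $\mu'=\mu^{t+1}$. First pair $\hat u$ with the entropy divergence. Maximizing over each coordinate $\mu'_l\ge0$ bounds this part by
$$\frac1\theta\sum_l\mu_l\big(e^{\theta\hat u_l}-1-\theta\hat u_l\big)\le\theta\sum_l\mu_l\hat u_l^2.$$
By (A.5), its conditional expectation is at most $\Sigma/2$.

Then pair $-\hat\ell$ with the square-root divergence. For a group $G$, put $p=\mu(G)$, $p'=\mu'(G)$ and $x=\sqrt p-\sqrt{p'}$. Since $p-p'\le2\sqrt p\,x$ and $\hat\ell_G\ge0$, the group contributes
$$(p-p')\hat\ell_G-\frac{x^2}{\eta\sqrt p}\le2\sqrt p\,\hat\ell_Gx-\frac{x^2}{\eta\sqrt p}\le\eta p^{3/2}\hat\ell_G^2.$$
By (A.3), these contributions sum in conditional expectation to at most $\eta\sum_G\sqrt{\mu(G)}\le\eta\sqrt K$. When $K=1$ we have $p=p'=1$, and the contribution is exactly zero.

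Take $l$ to be the best $N$-set, which is deterministic because the adversary is oblivious. On combining (A.4) and (A.6), the $\Sigma/2$ terms cancel and leave
$$\mathbb E[\mathscr R_N]\le\frac{\ln M}\theta+\mathbb 1[K>1]\Big(\frac{2\sqrt K}\eta+\eta T\sqrt K\Big).$$
The result follows from $\eta=\sqrt{2/T}$ and $1/\theta=2^7N^7M^{19}(1+\|\lambda\|_1)^2$. □

## Proof of Lemma 4.4

We use the discrete Chebyshev polynomials [Sze75, §2.8],
$$t_i(x)=i!\sum_{j=0}^i(-1)^{i-j}\binom ij\binom{x+j}i\binom{x+j-N}i,\qquad0\le i<N.$$
The polynomial $t_i$ has degree $i$. The family is orthogonal for counting measure on $\{0,\dots,N-1\}$, with
$$\|t_i\|^2=\frac N{2i+1}\prod_{j=1}^i(N^2-j^2).$$

At $x=-1$ only the term $j=0$ survives, so $|t_i(-1)|=\prod_{j=1}^i(N+j)$. The polynomials $\chi_i(z)=t_i(z-1)/\|t_i\|$ are therefore orthonormal on $[N]$ and satisfy
$$\chi_i(0)^2=\frac{2i+1}N\prod_{j=1}^i\frac{N+j}{N-j}.$$

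Define $\psi_s(z)=\sum_{i=0}^s\chi_i(0)\chi_i(z)$. Expanding a polynomial of degree at most $s$ in this basis shows that $\psi_s$ is $s$-exact. Orthonormality also gives
$$\psi_s(0)=\sum_{z=1}^N\psi_s(z)^2=\sum_{i=0}^s\chi_i(0)^2.$$

Let $A_i=\prod_{j=0}^i\frac{N+1+j}{N-j}$, with $A_{-1}=1$. Then
$$A_i-A_{i-1}=A_{i-1}\frac{2i+1}{N-i}=\chi_i(0)^2,$$
so the sum telescopes to $A_s-1=\kappa_s$.

Finally, put $x_j=(2j+1)/(2N+1)$. Uniformly for $s\le2\sqrt{N\ln N}$,
$$\ln A_s=\sum_{j=0}^s\ln\frac{1+x_j}{1-x_j}=\frac{2(s+1)^2}{2N+1}+O\Big(\frac{(s+1)^4}{N^3}\Big)=\frac{s^2}N+o(1).\qquad\square$$
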